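\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\Order}{\mathrm{O}}
\renewcommand\Pr{\mathop{\mathbf{Pr}}}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\Tbal}{T_\mathrm{bal}}
\newcommand{\rave}{\lceil \mu \rfloor}
\newcommand{\dg}{\mathrm{d}}
\newcommand{\Hist}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A One-Phase Analysis of Load Balancing\\
on Edge-Markovian Evolving Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an edge-Markovian evolving graph on $n$ vertices, each step creates each
missing edge with probability $p>0$ and deletes each present edge with
probability $q<1$. Shiraga and Kijima (2022) studied load balancing by random
matchings on such graphs. They assumed that $\max\{p,1-q\}=\Omega(1/n)$ and
that each edge is matched with probability at least $F$ divided by the larger
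degree of its ends. They proved that, with probability at least
$1-\varepsilon$, all loads are within one of the rounded average after
$\Order(r\log(\Delta n/\varepsilon)/F)$ steps, where $\Delta\geq 1$ is the
initial discrepancy and $r=\max\{p/(1-q),(1-q)/p\}$.

We give a short self-contained proof of their theorem, with a smaller
constant. We sum the squared deviations from the rounded average over the
unbalanced vertices only, and show that this sum contracts in expectation
from every configuration. The proof has no phases and follows no individual
tokens. Its only probabilistic tools are the inequalities of Jensen and Markov.
\end{abstract}

\section{Introduction}
The links of a network may appear and vanish while an algorithm is running on
it. The \emph{edge-Markovian evolving graph} of Clementi et
al.~\cite{CMMPS10} models this by giving each pair of vertices its own
two-state Markov chain, with birth probability $p$ and death probability $q$.
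Successive graphs are correlated, except in the case $p=1-q$ of independent
Erd\H{o}s--R\'enyi graphs.

In the \emph{load-balancing problem}, the vertices hold indivisible tokens
and try to even out their numbers by local exchanges. A \emph{random matching
algorithm}~\cite{GM96} draws a matching of the current graph in each step, and
every matched pair splits its tokens as evenly as it can. Shiraga and
Kijima~\cite{SK22} bounded the time that such algorithms need on
edge-Markovian graphs. This paper gives a simpler proof of their bound.

\subsection{Results}
Let $V$ be a set of $n\geq 2$ vertices, and let $\Gamma_t(v)$ be the number of
tokens on $v\in V$ at time $t$. Write $\mu$ for the average load, which never
changes, and $\rave:=\lceil\mu-1/2\rceil$ for its nearest integer. The
\emph{balancing time} is
\[
 \Tbal:=\min\bigl\{t\geq 0:\ |\Gamma_t(v)-\rave|\leq 1
   \text{ for all } v\in V\bigr\}.
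\]
Let $\Delta:=\max_v\Gamma_0(v)-\min_v\Gamma_0(v)$. We assume $\Delta\geq1$
throughout, since otherwise $\Tbal=0$. We also assume $p\in(0,1]$ and
$q\in[0,1)$, and put $r:=\max\{p,1-q\}/\min\{p,1-q\}$.

We reprove the following result. Its precise form is
Theorem~\ref{thm:main}, and fairness is defined in \eqref{eq:fair}.

\begin{theorem}[Shiraga and Kijima~\cite{SK22}]\label{thm:intro}
If $\max\{p,1-q\}=\Omega(1/n)$, then every $F$-fair random matching algorithm
has $\Tbal=\Order(r\log(\Delta n)/F)$ with probability at least $1-1/n$, from
any initial graph and any initial loads.
\end{theorem}

The same proof saves a factor of $n$ in the bound
$\Order(rn^2\log(\Delta n))$ given in \cite[Section~5.1]{SK22} for one
particular algorithm.

\begin{theorem}\label{thm:edge}
If $\max\{p,1-q\}=\Omega(1/n)$, then the algorithm that balances one uniformly
random edge of the current graph per step has
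$\Tbal=\Order(rn\log(\Delta n))$ with probability at least $1-1/n$, from any
initial graph and any initial loads.
\end{theorem}

The proof in \cite{SK22} labels the tokens, stacks them, and specifies how
their heights change. It adds a family of complementary tokens to control the
minimum load. A first phase settles one of the two extreme loads, and a second
phase settles the other. Each phase needs stochastic domination, a Chernoff
bound, and a union bound over tokens or pairs of tokens.

We replace all of this by one potential. The usual sum
$\sum_v(\Gamma_t(v)-\rave)^2$ cannot contract to zero, because it may be of
order $n$ in a balanced configuration. We therefore delete its terms that
equal $1$. An averaging that involves an unbalanced vertex either keeps the
same two loads or lowers the usual sum by at least $2$, and the deletion
takes back at most $1$ of this gain (Lemma~\ref{lem:pair}). Summing the
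remaining gain over all possible partners of an unbalanced vertex then needs
only the average load (Lemma~\ref{lem:drift}). In particular, we never have to
show that many vertices are good partners, so no preparatory phase is needed.

\subsection{Related works}
Quadratic potentials have been used for random matchings since Ghosh and
Muthukrishnan~\cite{GM96}. For the static complete graph with one random pair
per step, Berenbrink, Friedetzky, Kaaser and Kling~\cite{BFKK19} proved
$\Tbal=\Order(n\log(\Delta n))$ with high probability. Their argument (in the
arXiv version) has three phases: the quadratic potential is brought below $n$,
and two further phases follow individual tokens. The formula for the decrease
of a sum of squares that we use in Lemma~\ref{lem:pair} appears there.

Mocquard, Anceaume and Sericola~\cite{MAS16}, and later the same authors with
Robin~\cite{MRSA21}, analyzed that process as a population protocol. As we
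recall it, their analysis also restricts a sum of squares to the agents far
from the mean, in a second phase that starts once the full sum is $\Order(n)$.
This attribution is from memory, and we do not claim the idea of truncating
the potential. Our contribution is the direct argument that the truncated sum
contracts from \emph{every} configuration, which we have not seen elsewhere.

On other static graphs, Sauerwald and Sun~\cite{SS12} obtained constant
discrepancy within the spectral time bound for connected regular graphs.
Berenbrink et al.~\cite{BEFHKKS25} obtained discrepancy $3$ for all connected
graphs and a general class of matching sequences. Theorem~\ref{thm:main} asks
for discrepancy at most $2$ and for an arbitrary failure probability, so it is
not a special case of these results.

The model and the fairness condition are those of \cite{SK22}. So is the idea
of bounding matching probabilities uniformly over the history. Our
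Lemma~\ref{lem:match} is a version of their Lemma~3.1 for a single pair, with
Jensen's inequality in place of their degree cutoff and Chernoff bound.

\section{Preliminaries}
\subsection{Random matching algorithm on an edge-Markovian graph}
The initial graph $G_0=(V,E_0)$ and the initial loads
$\Gamma_0\in\mathbb{N}^V$ are arbitrary. All graphs are simple and undirected.
At time $t\geq0$, the algorithm draws a matching $M_t$ of $G_t=(V,E_t)$. For
each $\{u,v\}\in M_t$, the new loads of $u$ and $v$ are
\[
 \left\lceil\frac{\Gamma_t(u)+\Gamma_t(v)}{2}\right\rceil
 \quad\text{and}\quad
 \left\lfloor\frac{\Gamma_t(u)+\Gamma_t(v)}{2}\right\rfloor
\]
in some order. A fair coin decides the order in \cite{SK22}, but the order
plays no role below. Unmatched vertices keep their loads.

The \emph{history} $\Hist_t$ consists of $\Gamma_t$ and all
$(\Gamma_s,G_s,M_s)$ with $s<t$. The graph sequence is \emph{edge-Markovian}
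in the following sense. Given $\Hist_t$ with $t\geq1$, the pairs
$e\in\binom{V}{2}$ belong to $E_t$ independently, with probability $1-q$ if
$e\in E_{t-1}$ and with probability $p$ otherwise.

\subsection{$F$-fair condition and main theorem}
Write $\dg_t(v)$ for the degree of $v$ in $G_t$. For $0<F\leq1$, the algorithm
is \emph{$F$-fair} if, at every time $t$,
\begin{equation}\label{eq:fair}
 \Pr\bigl[\{u,v\}\in M_t\mid G_t,\Hist_t\bigr]
 \geq\frac{F}{\max\{\dg_t(u),\dg_t(v)\}}
 \qquad\text{for all }\{u,v\}\in E_t.
\end{equation}
The value $F$ may depend on $n$, and the law of $M_t$ may depend on the whole
history. Logarithms are natural.

\begin{theorem}[cf.\ {\cite[Theorem 2.1]{SK22}}]\label{thm:main}
Let $p\in(0,1]$, $q\in[0,1)$ and $\theta>0$ satisfy
$\max\{p,1-q\}\geq\theta/n$, and put $c:=64(2+1/\theta)$. For every $F$-fair
random matching algorithm, every $G_0$, every $\Gamma_0$ with $\Delta\geq1$,
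and every $0<\varepsilon<1$,
\[
 \Pr\left[\Tbal\leq\frac{c\,r\log(\Delta n/\varepsilon)}{F}\right]
 \geq1-\varepsilon.
\]
\end{theorem}

In \cite{SK22}, this is stated for $\varepsilon<1/4$ with the larger constant
$91(2+1/\theta)/(1-\mathrm{e}^{-\theta/3})^2$. Sections~\ref{sec:lemma}
and~\ref{sec:proof} contain the entire proof.

\section{A Lemma for Theorem~\ref{thm:main}}\label{sec:lemma}
The evolving graph enters the proof only through the next lemma. We exclude
$t=0$ because $G_0$ is arbitrary.

\begin{lemma}\label{lem:match}
Under the assumptions of Theorem~\ref{thm:main}, put
$\alpha:=\frac{F}{(2+1/\theta)r}\in(0,1]$. Then
\begin{equation}\label{eq:match}
 \Pr\bigl[\{u,v\}\in M_t\mid\Hist_t\bigr]\geq\frac{\alpha}{n}
 \qquad\text{for all $t\geq1$ and all distinct $u,v\in V$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $a:=\min\{p,1-q\}$ and $b:=\max\{p,1-q\}$, and condition on $\Hist_t$
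throughout. Let $X$ be the indicator of $\{u,v\}\in E_t$, and let $Y$ count
the other edges of $G_t$ that meet $u$ or $v$. Then $X$ and $Y$ are
independent, $\E[X]\geq a$ and $\E[Y]\leq 2nb$. Both $u$ and $v$ have degree
at most $1+Y$. By \eqref{eq:fair}, Jensen's inequality and $1\leq nb/\theta$,
\begin{equation}\label{eq:jensen}
 \Pr\bigl[\{u,v\}\in M_t\bigr]
 \geq\E\left[\frac{FX}{1+Y}\right]
 \geq\frac{F\E[X]}{1+\E[Y]}
 \geq\frac{Fa}{(2+1/\theta)nb}.
\end{equation}
The right-hand side is $\alpha/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
In this section, all we assume about the matchings is that \eqref{eq:match}
holds for some $\alpha\in(0,1]$.

\subsection{Preliminary for a potential-based analysis}
For an integer $x$, let $f(x):=x^2$ if $|x|\geq2$, and $f(x):=0$ otherwise.
Thus $x^2-1\leq f(x)\leq x^2$. Our potential is
\[
 \Phi_t:=\sum_{v\in V}f\bigl(\Gamma_t(v)-\rave\bigr).
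\]
Subtracting the integer $\rave$ commutes with rounding. Hence a matched pair
with loads $\rave+x$ and $\rave+y$ lowers the potential by exactly
\[
 \delta(x,y):=f(x)+f(y)
   -f\left(\left\lceil\tfrac{x+y}{2}\right\rceil\right)
   -f\left(\left\lfloor\tfrac{x+y}{2}\right\rfloor\right).
\]

\begin{lemma}\label{lem:pair}
For all integers $x$ and $y$, we have $\delta(x,y)\geq0$. If $|x|\geq2$, then
also $4\delta(x,y)\geq(x-y)^2-1$.
\end{lemma}

\begin{proof}
If $|x|,|y|\leq1$, all four terms of $\delta(x,y)$ vanish. Since $\delta$ is
symmetric, it remains to treat $|x|\geq2$. Put $d:=|x-y|$.

If $d\leq1$, averaging returns the same two numbers. So $\delta(x,y)=0$, and
both claims hold.

Let $d\geq2$. Averaging preserves $x+y$ and replaces $d$ by $d\bmod 2$, so it
lowers $x^2+y^2=((x+y)^2+d^2)/2$ by $\lfloor d^2/2\rfloor$. We have
$f(x)=x^2$ and $f(y)\geq y^2-1$, while $f(z)\leq z^2$ for the two new values
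$z$. Therefore $\delta(x,y)\geq\lfloor d^2/2\rfloor-1\geq d^2/4$, which gives
both claims.
\end{proof}

\subsection{Contraction of the potential}
\begin{lemma}\label{lem:drift}
For every $t\geq1$, we have
$\E[\Phi_{t+1}\mid\Hist_t]\leq(1-\alpha/32)\,\Phi_t$.
\end{lemma}

\begin{proof}
Put $x_v:=\Gamma_t(v)-\rave$ and $U:=\{u\in V:|x_u|\geq2\}$. Then
$\Phi_t=\sum_{u\in U}x_u^2$ and $|\sum_v x_v|=n|\mu-\rave|\leq n/2$. For
$u\in U$, Lemma~\ref{lem:pair} gives
\[
 4\sum_{v\in V}\delta(x_u,x_v)
 \geq\sum_{v\in V}\bigl(x_u^2-2x_ux_v-1\bigr)
 \geq n\bigl(x_u^2-|x_u|-1\bigr)
 \geq\frac{n x_u^2}{4},
\]
where the last step uses $|x_u|\leq x_u^2/2$ and $1\leq x_u^2/4$.

The edges of $M_t$ are disjoint, so
$\Phi_t-\Phi_{t+1}=\sum_{\{u,v\}\in M_t}\delta(x_u,x_v)$. The function
$\delta$ is symmetric and nonnegative, and $\delta(x,x)=0$. Hence
\eqref{eq:match} yields
\[
 \E[\Phi_t-\Phi_{t+1}\mid\Hist_t]
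 \geq\frac{\alpha}{2n}\sum_{u\in V}\sum_{v\in V}\delta(x_u,x_v)
 \geq\frac{\alpha}{2n}\sum_{u\in U}\frac{n x_u^2}{16}
 =\frac{\alpha}{32}\,\Phi_t.\qedhere
\]
\end{proof}

\subsection{Final step of the proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The integer $\rave$ lies between the smallest and the largest initial load,
and $\delta\geq0$. So $\Phi_1\leq\Phi_0\leq n\Delta^2$. Put
$\tau:=(64/\alpha)\log(\Delta n/\varepsilon)$ and
$T:=\lfloor\tau\rfloor\geq1$. If $\Tbal>\tau$, then $\Phi_T\geq4$. Apply
Markov's inequality, and then Lemma~\ref{lem:drift} for $t=1,\dots,T-1$. Since
$T-1\geq\tau-2$, we obtain
\begin{equation}\label{eq:tail}
 \Pr[\Tbal>\tau]
 \leq\frac{\E[\Phi_T]}{4}
 \leq\frac{n\Delta^2}{4}\,\mathrm{e}^{-\alpha(\tau-2)/32}
 =\frac{\mathrm{e}^{\alpha/16}}{4}\cdot\frac{\varepsilon^2}{n}
 \leq\varepsilon.
\end{equation}
For the value of $\alpha$ in Lemma~\ref{lem:match}, we have
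$\tau=c\,r\log(\Delta n/\varepsilon)/F$.
\end{proof}

\section{Implications of Theorem~\ref{thm:main}}
Let $\max\{p,1-q\}\geq\theta/n$ for a constant $\theta>0$, and take
$\varepsilon=1/n$. Then Theorem~\ref{thm:main} becomes
Theorem~\ref{thm:intro}. The bounds below hold with probability at least
$1-1/n$.

\subsection{Simple load-balancing}
This algorithm picks a uniformly random vertex and matches it to a uniformly
random neighbor, if there is one. An edge $\{u,v\}$ is chosen with probability
at least $1/(n\,\dg_t(u))$, so the algorithm is $(1/n)$-fair. This recovers
the bound $\Tbal=\Order(rn\log(\Delta n))$ of \cite[Theorem~1.2]{SK22}.

A variant draws one edge uniformly from $E_t$, and does nothing if $E_t$ is
empty. For this variant it is better to verify \eqref{eq:match} directly.

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Follow the proof of Lemma~\ref{lem:match}, but let $Y$ count all edges of
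$G_t$ other than $\{u,v\}$. Given $\Hist_t$ with $t\geq1$, the pair $\{u,v\}$
is chosen with probability
\[
 \E\left[\frac{X}{1+Y}\right]
 \geq\frac{a}{1+n^2b}
 \geq\frac{1}{(1+1/\theta)rn^2},
\]
as in \eqref{eq:jensen}. So \eqref{eq:match} holds with
$\alpha=1/((1+1/\theta)rn)$, and \eqref{eq:tail} gives the claim.
\end{proof}

\subsection{Algorithms with constant fairness}
The LR algorithm of \cite{GM96} satisfies \eqref{eq:fair} with $F=1/8$, and
the localized distributed synchronous algorithm of \cite{SK22} satisfies it
with $F=1/4$. See \cite[Section~5]{SK22} for both algorithms and both
constants. For them, Theorem~\ref{thm:main} recovers the bound
$\Tbal=\Order(r\log(\Delta n))$.

\section{Concluding Remark}
Section~\ref{sec:proof} applies to any sequence of random matchings that
satisfies \eqref{eq:match}, whatever network produces it. The factor $r$
arises only in \eqref{eq:jensen}, where we bound the pair $\{u,v\}$ by the
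smaller edge probability and its competitors by the larger one. We have not
improved this factor. Whether it can be reduced, as suggested in \cite{SK22},
is not addressed here.

\end{document}
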